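\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\us}{u^\star}
\newcommand{\ns}{n^\star}
\newcommand{\ps}{p^\star}
\newcommand{\Js}{J^\star}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Evolutionary suicide of seasonal consumers\\ facing uninvadable mutants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annual consumers divide their time between feeding on an exhaustible resource and laying eggs. Bernhard, Grognard, Mailleret and Akhmetzhanov computed an uninvadable strategy for one season of this game, and announced that it leads to evolutionary suicide over many seasons. We study this claim in their semi-discrete model, where the resource has no self-limitation. Suicide means that the consumer density falls below every positive threshold. We first prove that, if all consumers use the uninvadable strategy for the current density, suicide occurs for all parameter values and almost every initial state.

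In our main theorem, only one lineage, of initial frequency $f_0>0$, uses that strategy. The other consumers may coordinate and react to the past in any way. Winter survival is perturbed by bounded i.i.d.\ noise of amplitude $\sigma\in(0,1]$, with a Riemann integrable density, which they cannot foresee. Suicide is then almost sure. A given threshold is crossed after $O(\sigma^{-2}\ln(1/f_0)+\ln(2/\sigma))$ seasons on average, whatever the other consumers do.

Suppose further that the resource can grow on its own, that the noise and the threshold are small, that $f_0\le1/4$, and that the system starts near a coexistence equilibrium. Then this order is attained, by a population that would persist forever without the mutants. In the same setting, the rate of reversion of the mutants needed to save the population is of order $\sigma^2$.

\medskip\noindent\textbf{Key-words:} Evolutionary Suicide, Tragedy of the Commons, Differential Games, Semi-discrete Models
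\end{abstract}

\section{Introduction}
\subsection{Context and contribution}

Selection favours individuals that outbreed their neighbours, whatever the consequences for the resource on which they all depend. This is the biological form of the tragedy of the commons \cite{Hardin,Rankin}. Its extreme outcome is evolutionary suicide, in which a viable population is brought to extinction by its own adaptation \cite{MA,GP,Parvinen}. In the classical examples, a scalar trait evolves through a succession of ecological attractors, until the attractor shrinks to zero or disappears. Life histories are harder to treat. The trait is a function of time, and it may respond to the state of the population. One may then hope that some responsive behaviour holds selfish types in check and keeps the population alive.

The seasonal model of Akhmetzhanov, Grognard and Mailleret \cite{AGM} is a natural place to examine this hope. Its consumers choose at each instant between feeding and reproducing, and their eggs make up the next generation. The bifurcation analysis in \cite{AGM} finds that consumers maximizing their collective output can coexist with the resource. It is found in \cite{AGMB} that best-replying mutants invade such a population and replace it. Bernhard, Grognard, Mailleret and Akhmetzhanov \cite{BGMA} then derived an uninvadable strategy from the Pontryagin conditions. They announced that this strategy always drives the consumers to suicide, and deferred the proof to a later paper. We know of no published proof.

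We establish the following results, where suicide means that the consumer density falls below every positive threshold.
\begin{itemize}
\item The announcement holds for all parameter values and almost every initial state (Theorem~\ref{t:det}). The word ``almost'' is needed, since there can be an unstable coexistence equilibrium.
\item Under arbitrarily weak environmental noise of the kind specified below, one lineage using the uninvadable strategy suffices to cause suicide (Theorem~\ref{t:main}). The other consumers may be polymorphic and may follow any policy that does not anticipate the noise. We assume neither fixation of the lineage nor a separation of ecological and evolutionary time scales.
\item For weak noise of amplitude $\sigma$, a small threshold and a start near a coexistence equilibrium, the longest achievable mean survival against a lineage of frequency $f_0\le 1/4$ is of order $\sigma^{-2}\ln(1/f_0)$. Without the lineage, the population can persist forever (Theorems~\ref{t:main} and~\ref{t:sharp}).
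\end{itemize}

The mechanism is the following. Under the uninvadable strategy, the map from one season to the next expands areas in logarithmic coordinates. To confine such a system in the presence of noise, the residents must keep steering it, by an amount of order $\sigma$ per season. But any steering gives the mutants an advantage at least proportional to its square. Since a frequency cannot exceed one, these advantages add up to at most $\ln(1/f_0)$.

Several ingredients have precedents. Diverging oscillations are familiar from the Nicholson--Bailey map \cite{NB}, whose global behaviour was settled by Jamieson and Reis \cite{JR}. Logarithms of frequencies are the classical Lyapunov functions for evolutionarily stable states \cite{HSS}. Control theorists know that stabilizing an unstable linear system through a noisy channel requires a minimal signal-to-noise ratio \cite{BMF}, and they use volume growth to bound data rates for nonlinear systems \cite{KY}. Our Lemma~\ref{l:escape} is in that spirit. The link between these ideas is provided by two global properties of the feeding game, Propositions~\ref{p:yield} and~\ref{p:gap}, which are proved in the appendices.

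\subsection{The model}

\paragraph{Within a season.}
We use the normalized equations of \cite{AGMB}. The season has length $T>0$ and the consumer density is $c>0$. As in \cite[Section 4.3]{BGMA}, individuals may differ from one another. They are labelled by $\omega\in[0,1]$, and $\av{\cdot}$ denotes the average over $\omega$. A \emph{profile} is a measurable function $u(\omega,t)\in[0,1]$, the share of its time that individual $\omega$ devotes to feeding. We write $\bar u=\av u$.

The equations are homogeneous in resource and energy, so we measure both in units of the initial resource stock. The resource $n(t)$ and the energy $p(\omega,t)$ then obey
\begin{equation}\label{dyn}
\dot p=-p+nu,\quad p(\omega,0)=0,\qquad\quad \dot n=-c\bar un,\quad n(0)=1 .
\end{equation}
The reproductive outputs of an individual, of the average consumer and of the resource are
\[
J(u)=\int_0^T(1-u)p\,\dd t,\qquad \bar J=\av{J(u)},\qquad G=\int_0^Tn\,\dd t .
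\]
With $\bar p=\av p$ we have $c\int\bar p\le c\int n\bar u\le1$. Hence every profile satisfies
\begin{equation}\label{trivial}
c\bar J\le1,\qquad G\le T .
\end{equation}
The uninvadable strategy $\us(t)$ depends on $c$ and is recalled in Section~\ref{s:constr}. We denote by $\Js$ the output of an individual using $\us$ in the environment $n$ created by the profile.

\paragraph{Between seasons.}
Season $i$ begins with consumer density $c_i>0$ and resource stock $r_i>0$. A fraction $f_i$ of the consumers, the \emph{mutants}, use the strategy $\us$ for the density $c_i$. The others are the \emph{residents}. The next generation is given by
\begin{equation}\label{inter}
c_{i+1}=\alpha\,\e^{\sigma\zeta^1_{i+1}}c_ir_i\bar J_i,\qquad
r_{i+1}=\beta\,\e^{\sigma\zeta^2_{i+1}}r_iG_i,\qquad
f_{i+1}=(1-\mu)f_i\frac{\Js_i}{\bar J_i}.
\end{equation}
The constants $\alpha,\beta>0$ combine fecundity and winter survival. For $\sigma=\mu=0$ these are the demographic rules of \cite{AGM,AGMB}. The parameter $\sigma\in[0,1]$ measures the variability of winters. The parameter $\mu\in[0,1)$ is the probability that the offspring of a mutant reverts to the resident type, and $\mu=0$ is the main case. The initial state $(c_0,r_0,f_0)$ is deterministic.

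\paragraph{Assumptions.}
Let $(\cF_i)$ be a filtration, where $\cF_i$ is the information available during season $i$.
\begin{enumerate}
\item The vector $\zeta_{i+1}=(\zeta_{i+1}^1,\zeta_{i+1}^2)$ is $\cF_{i+1}$-measurable and independent of $\cF_i$. It has a fixed density $\phi$, which is bounded, Riemann integrable and supported in $[-1,1]^2$.
\item The residents' part of the profile in season $i$ is a measurable function of $(\omega,t)$ and of the information $\cF_i$. It is otherwise arbitrary.
\end{enumerate}
We call such a sequence of choices a \emph{resident policy}. The collective optimum of \cite{AGM} is one example. Any mixture of heritable strategies evolving under selection is another. For $0<\eps<1$, the \emph{collapse time} is
\[
\Theta_\eps=\inf\{i\ge0:\ c_i<\eps\}.
\]
The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

\section{The uninvadable strategy}
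\subsection{Construction}\label{s:constr}

We describe the switch line and the singular arc of \cite{BGMA} by one equation. Let $s$ be the time left in the season, let a prime denote $\partial/\partial s$, and define $X(s,c)$ and $U(s,c)$ by
\begin{equation}\label{X}
X'=1-X-U,\quad X(0,c)=0,\qquad
U=\begin{cases}0&\text{if }X\le1/2,\\ (2-1/X)/c&\text{if }X\ge1/2.\end{cases}
\end{equation}
For $s\le\ln2$ this is the switch line $X=1-\e^{-s}$. For $s\ge\ln2$ it is the singular arc, along which $X$ increases towards the root $\bar x(c)\in(1/2,1)$ of $c(1-x)=2-1/x$. In particular $X'>0$ and $0\le U<1-X$.

When everybody feeds, the ratio $x=p/n$ obeys $\dot x=1+(c-1)x$. The time it takes to go from $0$ to $x<1$ is
\[
\vartheta(x,c)=\int_0^x\frac{\dd y}{1+(c-1)y}.
\]
Let $S=S(c)$ be the unique solution of $S+\vartheta(X(S,c),c)=T$. Put $\tau=T-S$ and $\hat t=\max(\tau,T-\ln2)$. The strategy is
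\[
\us(t)=1\quad(t<\tau),\qquad \us(t)=U(T-t,c)\quad(t\ge\tau).
\]
It consists of a feeding phase $[0,\tau]$, a singular phase $[\tau,\hat t]$ which may be absent, and a laying phase $[\hat t,T]$.

When everybody uses $\us$, we write $\ns,\ps,j(c),g(c)$ for $n,p,\bar J,G$. The ratio $\xi=\ps/\ns$ and the adjoint variable $\lambda$ solve
\begin{equation}\label{xilambda}
\dot\xi=-\xi+(1+c\xi)\us,\quad\xi(0)=0,\qquad\quad
\dot\lambda=\lambda-1+\us,\quad\lambda(T)=0 .
\end{equation}
Thus $\lambda(t)=X(T-t,c)$ after $\tau$, and $\lambda(t)=\lambda(\tau)\e^{t-\tau}$ before $\tau$. On $[\tau,\hat t]$ we have $\xi=\lambda$. In the feeding phase $\xi\le\lambda$, because
\[
\frac{\dd}{\dd t}\ln\frac\xi\lambda=\frac1\xi+c-2\ge\frac1{\xi(\tau)}+c-2\ge c\,(1-U(S,c))>0 .
\]
In the laying phase $\xi\ge\lambda$, because $\dot\xi-\dot\lambda=-(\xi-\lambda)+1-2\lambda$ and $\lambda\le1/2$. Therefore
\begin{equation}\label{sign}
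(u-\us)(\xi-\lambda)\ge0\qquad\text{for all }t\in[0,T],\ u\in[0,1].
\end{equation}

In any environment $n$, equations (\ref{dyn}) and (\ref{xilambda}) give $\frac{\dd}{\dd t}(\lambda p)=\lambda nu-(1-\us)p$. The product $\lambda p$ vanishes at both ends of the season. Integrating, we obtain two exact formulas:
\begin{equation}\label{exact}
\Js=\int_0^Tn\us\lambda\,\dd t,\qquad\quad
\Js-J(u)=\int_0^T(u-\us)(p-n\lambda)\,\dd t .
\end{equation}

\subsection{Crowding raises the yield}

The ratio $j/g$ is the output of one consumer per unit of resource output. Although both $j$ and $g$ tend to zero at high density, crowding always increases their ratio.

\begin{proposition}\label{p:yield}
For every $T>0$, the functions $S$, $j$ and $g$ are of class $C^1$ on $(0,\infty)$, and
\[
\frac{\dd S}{\dd c}>0,\qquad\frac{\dd}{\dd c}\,\frac{j}{g}>0 .
\]
\end{proposition}

The proof is in Appendix~\ref{a:yield}. In the coordinates $z=(\ln c,\ln r)$, a population using $\us$ without noise follows the map
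\[
F(z)=\bigl(\ln(\alpha\,c\,r\,j(c)),\ \ln(\beta\,r\,g(c))\bigr).
\]
With the elasticities $e_j=\dd\ln j/\dd\ln c$ and $e_g=\dd\ln g/\dd\ln c$, Proposition~\ref{p:yield} gives
\begin{equation}\label{jac}
\mathrm DF=\begin{pmatrix}1+e_j&1\\e_g&1\end{pmatrix},\qquad \det\mathrm DF=1+e_j-e_g>1 .
\end{equation}
Moreover $F$ is one-to-one, since the difference of its two components is a strictly increasing function of $c$ alone.

\subsection{Steering has a price}

The second property says that a population cannot change the course of the resource without giving an advantage to those who use $\us$.

\begin{proposition}\label{p:gap}
Let $T>0$ and let $I\subset(0,\infty)$ be a compact interval. There is $\kappa>0$ such that, for every $c\in I$ and every profile,
\[
\Js-\bar J\ \ge\ \kappa\int_0^T(n-\ns)^2\,\dd t .
\]
\end{proposition}

The proof is in Appendix~\ref{a:gap}. We measure the mutants' advantage and the residents' steering in season $i$ by
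\[
\Delta_i=\ln\frac{\Js_i}{\bar J_i}\ge0,\qquad
v_i=\Bigl(\ln\frac{\bar J_i}{j(c_i)},\ \ln\frac{G_i}{g(c_i)}\Bigr).
\]
Both are $\cF_i$-measurable. They are finite when $f_0>0$, since $\bar J_i\ge f_i\Js_i>0$. The first two equations of (\ref{inter}) become
\begin{equation}\label{control}
z_{i+1}=F(z_i)+v_i+\sigma\zeta_{i+1}.
\end{equation}
The third, together with $f_N\le1$, gives the residents' \emph{budget}
\begin{equation}\label{budget}
\Sigma_N:=\sum_{i<N}\Delta_i\ \le\ \ln\frac1{f_0}+N\ln\frac1{1-\mu}.
\end{equation}
Finally, there is a constant $C_1=C_1(T,I)$ such that
\begin{equation}\label{price}
|v_i|^2\le C_1\Delta_i\qquad\text{whenever }c_i\in I\text{ and }\Delta_i\le1 .
\end{equation}
Indeed, $\Js-\bar J=\Js(1-\e^{-\Delta})\le T\Delta$. By (\ref{exact}) and Proposition~\ref{p:gap}, both $|\Js-j|$ and $|G-g|$ are at most $\int|n-\ns|\le C\sqrt\Delta$. The four numbers $\Js,j,G,g$ are bounded away from zero for $c\in I$, since $n\ge\e^{-cT}$. As $\ln\bar J=\ln\Js-\Delta$, we obtain (\ref{price}).

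\section{Evolutionary suicide}
\subsection{The results}

Fix any $T,\alpha,\beta>0$. In this section the constants depend only on $T$, $\alpha$, $\beta$, $\phi$ and $\eps$. We begin with the situation considered in \cite{BGMA}.

\begin{theorem}\label{t:det}
Let $f_0=1$ and $\sigma=\mu=0$. Every equilibrium or periodic orbit of $F$ is linearly unstable, and
\[
\liminf_{i\to\infty}c_i=0\qquad\text{for Lebesgue almost every }(c_0,r_0).
\]
For $\eps\in(0,1)$ and $N\ge1$, the set of points $z_0$ with $c_0,r_0\le1/\eps$ and $\Theta_\eps>N$ has area at most $C\e^{-\kappa N}$.
\end{theorem}

\begin{theorem}\label{t:main}
Under Assumptions 1 and 2, for every $\eps\in(0,1)$ there are $C,\kappa>0$ with the following property. Let $0<\sigma\le1$, $0<f_0\le1$, $0\le\mu\le\kappa\sigma^2$ and $c_0,r_0\le1/\eps$. Then, for every resident policy,
\begin{equation}\label{tail}
\IP(\Theta_\eps>N)\le\e^{-\kappa N}\qquad\text{for all integers}\quad
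N\ge C\Bigl(\frac1{\sigma^2}\ln\frac1{f_0}+\ln\frac2\sigma\Bigr).
\end{equation}
In particular, if $\sigma>0$, $f_0>0$ and $\mu=0$, then $\liminf c_i=0$ almost surely, for every $(c_0,r_0)$ and every resident policy.
\end{theorem}

Summing (\ref{tail}) gives $\IE\,\Theta_\eps=O(\sigma^{-2}\ln(1/f_0)+\ln(2/\sigma))$.

\subsection{High densities}

Area expansion pushes orbits out of compact sets. We must check that a population cannot survive by remaining at very high density.

\begin{lemma}\label{l:box}
There is a compact rectangle $\cR\subset\IR^2$, depending only on $T,\alpha,\beta,\eps$, with the following property. If $c_0,r_0\le1/\eps$ and $\Theta_\eps>N$, then $z_i\notin\cR$ for at most $8\Sigma_N$ indices $i<N$.
\end{lemma}

\begin{proof}
Consider a season with $c\ge\eps$. Since $S(c)\ge S(\eps)$, on $[0,\tau]$ we have
\[
\lambda\ge\kappa_0:=\e^{-T}\min\bigl(1/2,\,1-\e^{-S(\eps)}\bigr).
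\]
Also $\kappa_0\le\xi(\tau)\le(\e^{c\tau}-1)/c$, so $c\tau\ge\ln(1+\kappa_0c)$. By (\ref{exact}), $\Js\ge\kappa_0\int_0^\tau n$. This integral is at least $(1-\e^{-c\tau})/c$. It is also at least $\tau G/T$, because $n$ is nonincreasing. If $\Delta\le1$, then $c\Js\le\e\,c\bar J\le\e$ by (\ref{trivial}), and it follows that
\begin{equation}\label{calm}
c\bar J\ge\kappa,\qquad G\le\frac{C}{\ln(1+\kappa_0c)} .
\end{equation}

Let $B=\max(\e,\e\beta T)$. By (\ref{trivial}), we always have $r_{i+1}\le Br_i$ and $c_{i+1}\le\e\alpha r_i$. In particular $r_i\ge\eps/(\e\alpha)$ for $i<N$. Call an index $i<N$ \emph{exceptional} if $\Delta_i>1$, or if $i\ge1$ and $\Delta_{i-1}>1$. The number $d$ of these indices is at most $2\Sigma_N$.

If $i\ge1$ is not exceptional, the first bound of (\ref{calm}) gives $c_i\ge\kappa r_{i-1}\ge\kappa r_i/B$. By the second bound, there is a constant $r^\sharp\ge\max(1/\eps,1/\alpha)$ such that $r_{i+1}\le r_i/B$ whenever, in addition, $r_i>r^\sharp$. Put
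\[
h_i=\max\bigl(0,\ \log_B(r_i/r^\sharp)-1\bigr).
\]
Then $h_0=0$ and $h_{i+1}\le h_i+1$ for all $i$, while $h_{i+1}\le\max(0,h_i-1)$ if $i$ is not exceptional. The total increase of $h$ is at most $d$, so at most $d$ non-exceptional indices have $h_i\ge1$. Hence at most $2d$ indices $i<N$ have $r_i\ge B^2r^\sharp$. Outside these indices and their successors,
\[
\eps\le c_i\le\max(1/\eps,\ \e\alpha B^2r^\sharp),\qquad \eps/(\e\alpha)\le r_i\le B^2r^\sharp .
\]
These inequalities define $\cR$.
\end{proof}

By (\ref{jac}) and compactness, there is $\delta>0$ such that $\det\mathrm DF\ge1+\delta$ on $\cR$.

\begin{proof}[Proof of Theorem~\ref{t:det}]
By (\ref{jac}), the product of the multipliers of a periodic orbit exceeds one, so the orbit is linearly unstable. Here $\Delta_i=0$ for all $i$. By Lemma~\ref{l:box}, the set in the last assertion and its first $N-1$ images lie in $\cR$. Since $F$ is one-to-one, that set has area at most $|\cR|(1+\delta)^{-(N-1)}$. Letting $N\to\infty$, and then $\eps\to0$ along a sequence, we find that $\inf_ic_i=0$ almost everywhere. As every $c_i$ is positive, this means $\liminf c_i=0$.
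\end{proof}

\subsection{Weak steering cannot confine the population}

\begin{lemma}\label{l:escape}
There are $\gamma,\gamma',C_0>0$, depending only on $\cR$, $\delta$ and $\phi$, such that every adapted process (\ref{control}) with $\sigma>0$ satisfies, for all $k\ge0$ and $\ell\ge1$,
\[
\IP\Bigl(z_{k+1},\dots,z_{k+\ell}\in\cR\ \text{ and }\ \sum_{i=k}^{k+\ell-1}|v_i|^2\le\gamma'\sigma^2\ell\ \Big|\ \cF_k\Bigr)\le C_0\,\sigma^{-2}\e^{-\gamma\ell}.
\]
\end{lemma}

\begin{proof}
Define $\gamma$ by $\e^{3\gamma}=1+\delta$. For $A\ge1$ let
\[
\phi_A(y)=\sup_{y'\in\IR^2}\phi(y')\,\e^{-A|y-y'|^2}.
\]
This function is lower semicontinuous, bounded by $\sup\phi$, and integrable. As $A\to\infty$ it decreases to $\phi(y)$ at every continuity point of $\phi$, hence almost everywhere. Fix $A$ such that $\int\phi_A\le\e^\gamma$, and set $\gamma'=\gamma/A$.

Let $q(y)=\sigma^{-2}\phi_A(y/\sigma)$. For a Borel function $h\ge0$, put $Lh(z)=\int h(y)\,q(y-F(z))\,\dd y$. Given $\cF_i$, the variable $z_{i+1}$ has density $\sigma^{-2}\phi((y-F(z_i)-v_i)/\sigma)$. Therefore
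\begin{equation}\label{onestep}
\IE\bigl[\e^{-A|v_i|^2/\sigma^2}h(z_{i+1})\mid\cF_i\bigr]\le Lh(z_i).
\end{equation}
The right side no longer involves the steering. Since $F$ is one-to-one, a change of variables gives
\[
\int_\cR Lh(z)\,\dd z=\int h(y)\int_\cR q(y-F(z))\,\dd z\,\dd y\le\frac{\e^\gamma}{1+\delta}\int h=\e^{-2\gamma}\int h .
\]
Let $h_1=\mathbf 1_\cR$ and $h_{m+1}=\mathbf 1_\cR\,Lh_m$. Applying (\ref{onestep}) $\ell$ times, backwards in time, we get
\[
\IE\Bigl[\prod_{i=k}^{k+\ell-1}\e^{-A|v_i|^2/\sigma^2}\mathbf 1_\cR(z_{i+1})\ \Big|\ \cF_k\Bigr]
\le Lh_\ell(z_k)\le\sup q\int h_\ell\le\frac{|\cR|\sup\phi}{\sigma^2}\,\e^{-2\gamma(\ell-1)} .
\]
On the event in the statement, the product is at least $\e^{-\gamma\ell}$. Markov's inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

\paragraph{Blocks.}
Let $\ell\ge1$ be the least integer such that $C_0\sigma^{-2}\e^{-\gamma\ell}\le\frac14\e^{-\gamma\ell/2}$. Then $\ell\le C\ln(2/\sigma)$, so $\sigma^2\ell$ is bounded. For $N\ge2\ell$ let $m=\lfloor(N-1)/\ell\rfloor$, which is at least $N/(2\ell)$. Consider the $m$ blocks of $\ell$ seasons that start at $k=0,\ell,\dots,(m-1)\ell$. Call a block \emph{lucky} if the event of Lemma~\ref{l:escape} occurs for it. That event belongs to $\cF_{k+\ell}$. By successive conditioning and a union bound over sets of blocks,
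\begin{equation}\label{lucky}
\IP(\text{at least $m/2$ blocks are lucky})\le2^m\bigl(\tfrac14\e^{-\gamma\ell/2}\bigr)^{m/2}\le\e^{-\gamma N/8}.
\end{equation}

\paragraph{Survival requires lucky blocks.}
Suppose that $\Theta_\eps>N$. We use (\ref{price}), with $I$ the range of $c$ on $\cR$. If the block starting at $k$ is not lucky, then one of the following holds.
\begin{enumerate}
\item Some $z_i$ with $k\le i\le k+\ell$ lies outside $\cR$. By Lemma~\ref{l:box}, this affects at most $16\Sigma_N$ blocks.
\item Some season of the block has $\Delta_i>1$. This affects at most $\Sigma_N$ blocks.
\item The sum of the $\Delta_i$ over the block exceeds $\gamma'\sigma^2\ell/C_1$. This affects at most $C_1\Sigma_N/(\gamma'\sigma^2\ell)$ blocks.
\end{enumerate}
Since $\sigma^2\ell$ is bounded, at most $C_2\Sigma_N/(\sigma^2\ell)$ blocks are not lucky, for a constant $C_2$.

\paragraph{The budget.}
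Take $\kappa=\min(1/2,\ \gamma/8,\ 1/(12C_2))$. If $\mu\le\kappa\sigma^2$ and $N\ge\ln(1/f_0)/(\kappa\sigma^2)$, then (\ref{budget}) gives $\Sigma_N\le3\kappa\sigma^2N$. On the event $\Theta_\eps>N$, at most $N/(4\ell)\le m/2$ blocks are therefore not lucky, and (\ref{tail}) follows from (\ref{lucky}).

If $\mu=0$, the bound applies to any initial state for all small $\eps$. Thus every $\Theta_\eps$ is almost surely finite, which is the last assertion.\qed

\section{How long can the residents hold out?}

We now assume $\beta T>1$, which means that the resource grows in the absence of consumers and of noise. The next result shows that the collapse can be due to the mutants alone, and that Theorem~\ref{t:main} has the right orders of magnitude.

\begin{theorem}\label{t:sharp}
If $\beta T>1$, then $F$ has a fixed point $z^\circ$. There are constants $C,\eps_0>0$ and a resident policy with the following properties. Let $\sigma$, $\eps$ and $|z_0-z^\circ|$ be at most $\eps_0$, and let $f_0\le1/4$. Then, for every sequence $\zeta_i\in[-1,1]^2$:
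\begin{enumerate}
\item if $f_0=0$ or $\mu\ge C\sigma^2$, then $\Theta_\eps=\infty$;
\item in all other cases, $\Theta_\eps\ge\ln(1/f_0)/(4C\sigma^2)$.
\end{enumerate}
\end{theorem}

In this regime, with $\mu=0$ and $\sigma,f_0>0$, the supremum of $\IE\,\Theta_\eps$ over resident policies therefore lies between two constant multiples of $\sigma^{-2}\ln(1/f_0)$. A reversion rate below $\kappa\sigma^2$ cannot save the population, and one above $C\sigma^2$ can. The case $\sigma=\mu=0$ of the first assertion shows that Theorem~\ref{t:main} fails without noise.

\begin{proof}
We have $g(c)\to T$ as $c\to0$, and $g(c)\to0$ as $c\to\infty$ by (\ref{calm}). Choose $c^\circ$ with $\beta g(c^\circ)=1$ and let $r^\circ=1/(\alpha j(c^\circ))$. This defines $z^\circ$.

\emph{A small change of behaviour.}
For $c$ near $c^\circ$ we choose a time $t_0$ as follows. If $S(c^\circ)\le\ln2$, let $t_0=\tau(c)$. Otherwise let $t_0$ be a fixed time in $(\tau(c^\circ),T-\ln2)$, to be specified below. In both cases $\xi(t_0)=\lambda(t_0)$. Moreover $\us\le1/2$ after $t_0$, and $\us$ is bounded away from zero on an interval of fixed length before $t_0$.

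For small $w\in\IR$, let $u^w$ agree with $\us$ outside an interval $I_w$. If $w>0$, then $I_w$ starts at $t_0$ and $u^w=1$ on it. If $w<0$, then $I_w$ ends at $t_0$ and $u^w=0$ on it. Its length is fixed by $\int(u^w-\us)=w$, and is $O(|w|)$. Let half of the population use $u^w$ and the other half use $\us$. The residents can arrange this as long as $f_i\le1/2$.

Before $I_w$ we have $(n,p)=(\ns,\ps)$, so $p-n\lambda=O(|w|)$ on $I_w$. By (\ref{exact}), $\Delta=O(w^2)$. After $I_w$ we have $n=\ns\e^{-cw/2}$. Using (\ref{exact}) again, we find, uniformly for $c$ near $c^\circ$,
\[
v=-\frac{cw}2\,\pi+O(w^2),\qquad
\pi=(\pi_1,\pi_2)=\Bigl(\frac1j\int_{t_0}^T\ns\us\lambda\,\dd t,\ \ \frac1g\int_{t_0}^T\ns\,\dd t\Bigr).
\]
The vector $\pi$, which we regard as a column, is continuous in $c$.

\emph{Stabilization.}
At $z^\circ$, formula (\ref{jac}) gives
\[
\det(\pi,\mathrm DF\,\pi)=e_g\pi_1^2-e_j\pi_1\pi_2-\pi_2^2 .
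\]
If $S(c^\circ)\le\ln2$, then $\pi_1=0<\pi_2$. Otherwise $\pi_1\to0$ as $t_0\to T-\ln2$, while $\pi_2$ stays bounded away from zero. In either case we may assume that the determinant is nonzero. By pole placement, there is a row vector $\Lambda$ such that $\mathrm DF-\frac12c^\circ\pi\Lambda$ is nilpotent.

The policy is to take $w_i=\Lambda(z_i-z^\circ)$ while $f_i\le1/2$ and $z_i$ is near $z^\circ$, and to use $\us$ otherwise. The map $z\mapsto F(z)+v$ fixes $z^\circ$ and has a nilpotent derivative there. In a suitable norm, and in a small ball about $z^\circ$, we thus have
\[
\|z_{i+1}-z^\circ\|\le\tfrac12\|z_i-z^\circ\|+O(\sigma).
\]
Choose $\eps_0$ small. As long as $f$ has not exceeded $1/2$, the orbit stays in the ball, $c_i\ge\eps_0$, and $\|z_i-z^\circ\|\le2^{-i}\|z_0-z^\circ\|+O(\sigma)$.

\emph{The cost.}
During that time $\Delta_i=O(4^{-i}\eps_0^2+\sigma^2)$. After reducing $\eps_0$, we get $\Sigma_i\le\frac12\ln2+C\sigma^2i$, and so
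\[
f_i\le\sqrt2\,f_0\,\e^{(C\sigma^2-\mu)i}.
\]
If $f_0=0$ or $\mu\ge C\sigma^2$, this never exceeds $1/2$. Otherwise it is at most $\sqrt2\,f_0^{3/4}\le1/2$ for $i\le\ln(1/f_0)/(4C\sigma^2)$. Both assertions follow by induction on $i$.
\end{proof}

\section{Further remarks}
\subsection{The meaning of collapse}

Densities never vanish in (\ref{inter}) when $f_0>0$. As usual for such models, extinction means falling below the density of one individual. In Theorem~\ref{t:det} the lower limit cannot be replaced by a limit when $\beta T>1$. Indeed, $c_i\to0$ would force $r_i\to\infty$. For $c\le1$ we have $\tau(c)\ge\tau(1)$, so $j$ is bounded away from zero by (\ref{exact}). Then $c_{i+1}/c_i\to\infty$, a contradiction. The population is lost in a trough of its oscillations.

\subsection{Other mutants}

The proof of Theorem~\ref{t:main} uses the mutants only through the budget (\ref{budget}). It therefore applies to any lineage whose output per individual is at least $\Js_i$ in every season. This includes mutants that play a best reply to the actual course of the resource. We make no claim about mutants that cannot respond to the consumer density.

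\subsection{Weak self-limitation of the resource}

Suppose that $r_{i+1}$ in (\ref{inter}) is divided by $1+\nu r_i$, with $\nu>0$. Lemma~\ref{l:box} holds with the same rectangle, since it uses only upper bounds on $r_{i+1}/r_i$. As $\nu\to0$, the modified map tends to $F$ in $C^1$ on compact sets. For small $\nu$ it is thus one-to-one on $\cR$, with Jacobian at least $1+\delta/2$, and this is all that Lemma~\ref{l:escape} requires. Hence (\ref{tail}) remains true for all $\nu$ below a bound depending on $\eps$. For a given threshold, a sufficiently rich habitat still leads to collapse.

\appendix
\section{Proof of Proposition~\ref{p:yield}}\label{a:yield}

We treat $s>0$ and $c>0$ as independent variables, and consider the season of length $s+\vartheta$, where $\vartheta=\vartheta(X(s,c),c)$. A subscript $c$ denotes the derivative at fixed $s$. We shall use
\begin{equation}\label{theta}
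\e^{(c-1)\vartheta}=1+(c-1)X,\qquad 1<\e^\vartheta<\frac1{1-X},
\end{equation}
and the fact that $\vartheta(x,c)$ has a negative derivative in $c$ at fixed $x>0$.

For that season, write $g=\e^{-c\vartheta}M$ and $j=\e^{-c\vartheta}K$. Then $M=Q+\Gamma$, where
\[
Q=\frac{\e^{c\vartheta}-1}c=\int_0^X\e^{\vartheta(y,c)}\dd y,\qquad
\Gamma'=1-cU\Gamma,\quad\Gamma(0)=0 .
\]
The term $Q$ comes from the feeding phase, and $\Gamma$ from the rest of the season. Likewise
\[
K=X^2\quad(s\le\ln2),\qquad K'=(1-U)X-cUK\quad(s\ge\ln2).
\]
The functions $X$, $M$ and $K$ are smooth up to the line $s=\ln2$ from both sides. Their values and first derivatives match on it, so they are $C^1$. Let $\Phi=M/K$. We shall prove that
\begin{equation}\label{three}
\Phi'<0,\qquad\Phi_c<0,\qquad\frac{\partial}{\partial c}\bigl[\vartheta(X(s,c),c)\bigr]<0 .
\end{equation}
By the implicit function theorem, the last inequality shows that $S$ is $C^1$ with positive derivative. Since $g/j=\Phi(S(c),c)$ for the season of length $T$, the proposition follows.

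\subsection{Seasons without a singular phase}

For $s\le\ln2$, $X$ does not depend on $c$, and
\[
\Phi=\frac M{X^2},\qquad M=\int_0^X\Bigl(\e^{\vartheta(y,c)}+\frac1{1-y}\Bigr)\dd y .
\]
The last two inequalities of (\ref{three}) are immediate. The integrand lies strictly between $2$ and $4$ for $0<y\le1/2$. Thus $X\,\dd M/\dd X<4X<2M$, which gives $\Phi'<0$. We also note that $\Phi>4$ at $s=\ln2$.

\subsection{Seasons with a singular phase}

Let $s\ge\ln2$, so that $cUX=2X-1$. Using $Q'=\e^\vartheta X'$ and (\ref{theta}), we get
\[
M'+cUM=\e^\vartheta(1-X-U)+1+U\bigl[\e^\vartheta(1+(c-1)X)-1\bigr]=(1-U)(1+X\e^\vartheta).
\]
Consequently
\begin{equation}\label{relax}
\Phi'=\chi\,(\Psi-\Phi),\qquad \Psi=\frac1X+\e^\vartheta,\qquad\chi=\frac{1-U}Z>0,\qquad Z=\frac KX .
\end{equation}
We use repeatedly that the solution of a scalar linear equation has the sign shared by its initial value and its source term.

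\paragraph{Dependence on $s$.}
The inequality $U<1-X$ is equivalent to $(1-X)(1+(c-1)X)>X^2$. With (\ref{theta}), it shows that at fixed $c$
\begin{equation}\label{PsiX}
\frac{\partial\Psi}{\partial X}=-\frac1{X^2}+\frac{\e^\vartheta}{1+(c-1)X}<0 .
\end{equation}
Thus $\Psi'<0$. At $s=\ln2$ we have $\Psi<4<\Phi$, and $(\Phi-\Psi)'=-\chi(\Phi-\Psi)-\Psi'$. Hence $\Phi>\Psi$ throughout, and $\Phi'<0$.

\paragraph{Dependence on $c$.}
Besides (\ref{X}), we have
\[
U'=\frac{1-X-U}{cX^2}>0,\qquad Z'=1-Z+U\Bigl(\frac ZX-1\Bigr).
\]
At $s=\ln2$, $(X,U,Z)=(1/2,0,1/2)$ for every $c$. The equation $(Z-X)'=(U/X-1)(Z-X)+U$ gives $Z\ge X$. The derivatives in $c$ start from zero and solve
\begin{align*}
X_c'&=-\Bigl(1+\frac1{cX^2}\Bigr)X_c+\frac Uc,\\
U_c'&=-\frac{U_c}{cX^2}-\frac{U'}c-\Bigl(\frac1{cX^2}+\frac{2U'}X\Bigr)X_c,\\
Z_c'&=\Bigl(\frac UX-1\Bigr)Z_c+\Bigl(\frac ZX-1\Bigr)U_c-\frac{UZ}{X^2}X_c .
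\end{align*}
We obtain in turn $X_c\ge0$, $U_c\le0$ and $Z_c\le0$. Hence $\chi_c\ge0$, and $\Psi_c<0$ by (\ref{PsiX}). Differentiating (\ref{relax}) gives
\[
\Phi_c'=-\chi\Phi_c+\chi\Psi_c+\chi_c(\Psi-\Phi).
\]
The source term is negative, and $\Phi_c<0$ at $s=\ln2$. Therefore $\Phi_c<0$.

\paragraph{Length of the feeding phase.}
Differentiate $X=\int_0^\vartheta\e^{(c-1)t}\dd t$ in $c$. The last inequality of (\ref{three}) is then equivalent to $X_c<H$, where
\[
H=\int_0^\vartheta t\,\e^{(c-1)t}\dd t=\int_0^X\frac{X-y}{1+(c-1)y}\,\dd y\ \ge\ \frac{X^2/2}{1+(c-1)X/3}
\]
by Jensen's inequality. On the other hand, $cU=2-1/X$ gives $X_c=X^2(U+cU_c)\le X^2U$. Finally, since $U<1-X\le1/2$,
\[
2U\Bigl(1+\frac{(c-1)X}3\Bigr)=2U\Bigl(1-\frac X3\Bigr)+\frac23(2X-1)<\frac23\bigl(1+(1-X)^2\bigr)<1 .
\]
Hence $X^2U<H$, and (\ref{three}) is proved.\qed

\section{Proof of Proposition~\ref{p:gap}}\label{a:gap}

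All constants below are uniform for $c\in I$. By (\ref{exact}) and (\ref{sign}),
\begin{equation}\label{Pi}
D:=\Js-\bar J=\int_0^T\Pi\,\dd t,\qquad
\Pi=\av{(u-\us)(p-n\lambda)}\ge\av{(u-\us)(p-n\xi)} .
\end{equation}
The total energy $E=n+c\bar p$ satisfies $E(0)=1$ and
\begin{equation}\label{E}
\dot E=-c\bar p=n-E,\qquad \e^{-T}\le E\le1 .
\end{equation}
The same equations hold for $E^\star=\ns+c\ps$, with $\ns$ and $\ps$ in place of $n$ and $\bar p$.

\subsection{Low densities: $c\le2$}

The last term of (\ref{Pi}) equals $(\bar u-\us)(\bar p-n\xi)+\operatorname{Cov}(u,p)$. The variance $V$ of $p$ obeys $\dot V=-2V+2n\operatorname{Cov}(u,p)$, so
\[
\operatorname{Cov}(u,p)=\frac{\dd}{\dd t}\frac V{2n}+\frac Vn\Bigl(1-\frac{c\bar u}2\Bigr).
\]
Its integral is nonnegative, because $V(0)=0$ and $c\le2$. For the other term, let $\rho=(1+c\xi)n/E$. Then $\rho(0)=1$ and
\[
c(\bar p-n\xi)=E(1-\rho),\qquad c(\bar u-\us)=-\frac{\dot\rho}\rho+\frac{1-\rho}{1+c\xi}.
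\]
Therefore
\[
c^2D\ge\int_0^TE\,\frac{\dd}{\dd t}(\rho-1-\ln\rho)\,\dd t+\int_0^T\frac{E(\rho-1)^2}{1+c\xi}\,\dd t .
\]
The first integral is nonnegative after integration by parts, since $\dot E\le0$ and $\rho-1-\ln\rho\ge0$. So $\int(\rho-1)^2\le CD$. By (\ref{E}),
\[
\frac{\dd}{\dd t}\ln\frac E{E^\star}=\frac{\rho-1}{1+c\xi},\qquad n-\ns=\frac{\rho E-E^\star}{1+c\xi}.
\]
Hence $|n-\ns|\le|\rho-1|+\int_0^T|\rho-1|$, which gives the result.

\subsection{High densities: $c\ge2$}

The covariance can now have a negative integral, so that a population may gain from being polymorphic. We construct a storage function $\cS(t)$, in the sense of dissipative systems \cite{Willems}. It will be nonnegative, vanish at $t=0$, and be absolutely continuous except for downward jumps at $\tau$ and $\hat t$. It follows that
\begin{equation}\label{storage}
D\ge\int_0^T(\Pi-\dot\cS)\,\dd t .
\end{equation}
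For $t>0$ put $Y=p/\ps$ and $R=n/\ns$. In this appendix a prime denotes the derivative of a function of one variable, and $\hat a(y)=ya'(y)-a(y)$. For $C^1$ functions $a$ and $b$, (\ref{dyn}) gives
\begin{equation}\label{persp}
\begin{aligned}
\frac{\dd}{\dd t}\bigl[\ps a(Y)\bigr]&=\ns\bigl[uRa'(Y)-\us\hat a(Y)\bigr]-\ps a(Y),\\
\frac{\dd}{\dd t}\bigl[\ns b(R)/c\bigr]&=\ns\bigl[\us\hat b(R)-\bar uRb'(R)\bigr].
\end{aligned}
\end{equation}
We use the following four functions. They are nonnegative, convex and $C^1$, and they satisfy $a_2\le a_1$ and $b_3\le b_2$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
&a_1(y)&a_2(y)&b_2(y)&b_3(y)\\\hline
y\le1&(y-1)^2/2&(y-1)^2/2&y\ln y-y+1&0\\
y\ge1&2(\sqrt y-1)^2&y-1-\ln y&2(\sqrt y-1)^2&2(\sqrt y-1)^2
\end{array}
\]

\paragraph{The feeding phase.}
On $(0,\tau]$, $R=\exp\bigl(c\int_0^t(1-\bar u)\bigr)$ is nondecreasing and at least one. Hence $0\le Y\le R$. Put $\eta=\xi/\lambda$ and $k=\e^{\tau-t}-1$. We first show that
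\begin{equation}\label{k}
k\le k_2(1-\eta),\qquad\text{where }k_2=\e^{\tau(2)}-1<1/\sqrt2 .
\end{equation}
For $c=2$ we have $\e^\tau-1=\xi(\tau)<\bar x(2)=1/\sqrt2$. For $c\ge2$, Proposition~\ref{p:yield} gives $k(0)\le k_2$. Next, $\eta$ is a positive multiple of $y^{2-c}-y$ with $y=\e^{-t}$, so it is a convex function of $k$. It equals $1$ at $k=0$ and $0$ at $k=k(0)$. Thus $\eta\le1-k/k(0)$, which proves (\ref{k}).

On this phase let
\[
\cS=\lambda\ps\av{a_1(Y)}+\lambda(\tau)\,\ns a_1(R)/c .
\]
It tends to zero as $t\to0$. We have $\dot\lambda=\lambda$, $\lambda(\tau)=(1+k)\lambda$ and $\Pi=\lambda\ns\av{(1-u)(R-\eta Y)}$. By (\ref{persp}),
\[
\Pi-\dot\cS=\lambda\ns\av{uB_1+(1-u)B_0},
\]
where
\begin{align*}
B_1&=(1+k)a_1(R)-a_1(Y)-a_1'(Y)(R-Y),\\
B_0&=R-\eta Y+\hat a_1(Y)-2(1+k)(\sqrt R-1).
\end{align*}
Convexity gives $B_1\ge0$. For $Y\le1$, completing the squares and using (\ref{k}),
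\[
B_0=(\sqrt R-1-k)^2+\frac{(Y-\eta)^2}2+\frac{1-\eta^2}2-k^2\ \ge\ \Bigl(\frac12-k_2^2\Bigr)(1-\eta).
\]
For $1\le Y\le R$ we have $\hat a_1(Y)=2(\sqrt Y-1)$, so $B_0$ is concave in $Y$. At $Y=R$, since $4(\sqrt R-1)\le R$,
\[
B_0=(1-\eta)R-2k(\sqrt R-1)\ge(1-\eta-k/2)R\ge(1-\eta)/2 .
\]
Thus the lower bound found for $Y\le1$ holds for all $Y\in[0,R]$. As $1-\eta\ge k\ge\tau-t$, we obtain
\begin{equation}\label{ph1}
\int_0^\tau(\Pi-\dot\cS)\,\dd t\ge\kappa\int_0^\tau(1-\bar u)(\tau-t)\,\dd t
=\frac\kappa c\int_0^\tau\ln R\,\dd t\ge\frac\kappa c\int_0^\tau(n-\ns)^2\dd t .
\end{equation}
The last step uses $0\le n-\ns\le\min(1,\ln R)$.

\paragraph{The two later phases.}
After $\tau$ let
\[
\cS=\xi\bigl(\ps\av{a_2(Y)}+\ns b(R)/c\bigr),
\]
with $b=b_2$ in the singular phase and $b=b_3$ in the laying phase. The jumps at $\tau$ and $\hat t$ are downward, since $\xi(\tau)=\lambda(\tau)$, $R(\tau)\ge1$, $a_2\le a_1$ and $b_3\le b_2$. By (\ref{Pi}) and (\ref{persp}),
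\begin{equation}\label{later}
\begin{split}
\Pi-\dot\cS\ge{}&\xi\ns\av{uW+(\xi-\dot\xi)a_2(Y)+\us\bigl(\hat a_2(Y)-Y+1\bigr)}\\
&+\xi\ns\us\bigl(R-1-\hat b(R)\bigr)-\dot\xi\,\ns b(R)/c ,
\end{split}
\end{equation}
where $W=Y-R-Ra_2'(Y)+Rb'(R)$. There are four cases.
\begin{itemize}
\item If $R\ge1$ and $Y\ge1$, then $W=Y+R/Y-2\sqrt R\ge0$.
\item If $R\ge1$ and $Y\le1$, then $W=Y(1-R)+2R-2\sqrt R\ge(\sqrt R-1)^2$.
\item If $R\le1$ and $Y\ge1$, then $W=Y+R/Y-2R+Rb'(R)$ is nondecreasing in $Y$. So $W\ge1-R+Rb'(R)\ge0$.
\item If $R\le1$ and $Y\le1$, then $W=Y(1-R)+Rb'(R)$. This is nonnegative for $b=b_3$. For $b=b_2$ it equals $b_2(R)-(1-Y)(1-R)$, which is at least $-a_2(Y)$ because $b_2(R)\ge(1-R)^2/2$.
\end{itemize}
Note also that $\xi$, $\ns$ and $\ps$ are bounded away from zero on $[\tau,T]$, so that $Y$ and $R$ are bounded there.

In the singular phase, $\xi-\dot\xi=1-\us$ and $\us\le1/2$. The quantity $\hat a_2(Y)-Y+1$ equals $a_2(Y)$ for $Y\le1$, and $-a_2(Y)$ for $Y\ge1$. The expression averaged in (\ref{later}) is therefore $uW+a_2(Y)$ for $Y\le1$, and $uW+(1-2\us)a_2(Y)$ for $Y\ge1$. Both are nonnegative. Next, $R-1-\hat b_2(R)$ equals $0$ for $R\le1$ and $(\sqrt R-1)^2$ for $R\ge1$. Finally $-\dot\xi=\partial X/\partial s$ is bounded away from zero. Hence
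\begin{equation}\label{ph2}
\Pi-\dot\cS\ge-\dot\xi\,\ns b_2(R)/c\ge\kappa(n-\ns)^2\qquad\text{on }(\tau,\hat t).
\end{equation}

In the laying phase, $\us=0$, $\dot\xi=-\xi$ and $W\ge0$. Hence
\begin{equation}\label{ph3}
\Pi-\dot\cS\ge2\xi^2\ns\av{a_2(Y)}\ge\kappa(\bar p-\ps)^2\qquad\text{on }(\hat t,T).
\end{equation}

\paragraph{Conclusion.}
By (\ref{storage}), (\ref{ph1}), (\ref{ph2}) and (\ref{ph3}),
\[
\int_0^{\hat t}(n-\ns)^2\dd t+\int_{\hat t}^T(\bar p-\ps)^2\dd t\le CD .
\]
Use the equation $\dot E=n-E$ before $\hat t$, and $\dot E=-c\bar p$ after $\hat t$. They give $|E-E^\star|\le C\sqrt D$ on $[0,T]$. Since $n-\ns=E-E^\star-c(\bar p-\ps)$, we also have $\int_{\hat t}^T(n-\ns)^2\le CD$, which completes the proof.\qed

\end{document}
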